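# TWO SHARP THRESHOLDS FOR POLARIZED COMMUNITY DETECTION VIA EXPONENTIAL MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The P-MEAN-2PC problem scores two opposing communities of a signed graph by an exponential mean of their members' net degree balances. Its parameter $p$ moves the objective from the minimum, through the average (the 2PC problem), to the maximum. We show that, on unweighted graphs with $n$ nodes and maximum degree $\Delta$, its approximability changes abruptly at

$$p\Delta=2\qquad\text{and}\qquad p\Delta=\alpha^*:=\ln\big((1-e^{-2})\Delta\big).$$

For $p\Delta\le 2$, including the max-min extreme, the problem is equivalent to 2PC up to absolute constants. A randomized algorithm finds one solution that is an $\tilde O(n^{1/3})$-approximation for all these $p$. Now fix $\varepsilon\in(0,1)$. For $2+\varepsilon\le p\Delta\le\alpha^*-\varepsilon$ and large $\Delta$, it is **NP**-hard to distinguish optimum $\Omega(1/p)$ from optimum $O(1)$. Unless **P** = **NP**, returning a single edge is then optimal up to a factor $O(\log\Delta)$, and just below $\alpha^*$ no ratio $n^{1-\gamma}$ with fixed $\gamma>0$ is achievable. For $p\Delta\ge\alpha^*+\varepsilon$, we give an $O(\log\Delta)$-approximation.

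## 1 INTRODUCTION

A divisive debate leaves a recognizable pattern in a social network: two groups that are friendly inside and hostile across, surrounded by users who take no side. In a *signed graph*, the 2-POLARIZED-COMMUNITIES (2PC) problem of Bonchi et al. (2019) looks for this pattern. Each selected node has a *net degree balance*, the number of its edges that fit the pattern minus the number that contradict it. 2PC maximizes the average balance.

Anonymous (2027), henceforth the source paper, replaces this average with an exponential mean with parameter $p$. The resulting problem, P-MEAN-2PC, favors tight cores as $p\to-\infty$ and hubs as $p\to+\infty$. The source paper proves that the first extreme is **NP**-hard and the second is polynomial. It proposes peeling heuristics for the other regimes and leaves their approximation guarantees open.

Two questions underlie that open problem. For which $p$ does the objective differ substantially from 2PC? And where it does, can any efficient algorithm find a good solution? We answer both. Difficulty turns out not to be monotone in $p$: a window of small positive values is harder than 2PC and harder than both extremes. We locate both ends of this window.

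**Contributions.** All graphs are unweighted, with $n$ nodes and maximum degree $\Delta$. Let $\alpha^*=\ln((1-e^{-2})\Delta)$ and fix $\varepsilon\in(0,1)$.

- **Below the first threshold, the family collapses to 2PC.** For all $p\in[-\infty,2/\Delta]$, the optimum is within a constant factor of the 2PC optimum (Theorem 1). The constant 2 cannot be increased. With a suitable seed, peeling gives a simultaneous $\tilde O(n^{1/3})$-approximation for this entire range (Theorem 4).
- **Between the thresholds, it is almost maximally hard.** For large $\Delta$ and $2+\varepsilon\le p\Delta\le\alpha^*-\varepsilon$, approximation within $\Omega(1/p)$ is **NP**-hard (Theorem 2). For fixed $p\Delta>2$ this matches the trivial ratio $\Delta$ up to a constant. With $p$ in the input, the hardness reaches $n^{1-\gamma}$ for every fixed $\gamma>0$ (Theorem 3).
- **Above the second threshold, it is well approximable.** For $p\Delta\ge\alpha^*+\varepsilon$, an algorithm that inspects a single neighborhood has ratio $O(\log\Delta)$ (Theorem 5).

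Thus, unless **P** = **NP**, raising $p\Delta$ by an arbitrarily small constant across $\alpha^*$ improves the achievable ratio from $n^{1-o(1)}$ to $O(\log n)$. Complete proofs are in the ***Appendix***.

## 2 RELATED WORK

**Polarized community detection.** Bonchi et al. (2019) give a spectral $O(\sqrt n)$-approximation for 2PC, and Gullo et al. (2026) develop a peeling algorithm. 2PC is the $\{0,\pm1\}$-weighted case of QP-Ratio, which maximizes $\mathbf x^\top\mathbf A\mathbf x/\mathbf x^\top\mathbf x$ over nonzero $\mathbf x\in\{0,\pm1\}^n$ for a matrix with zero diagonal. Bhaskara et al. (2012, Theorem 2.5 of the arXiv version) give a randomized polynomial-time $\tilde O(n^{1/3})$-approximation for QP-Ratio, which we use as a black box. They also rule out a PTAS unless **P** = **NP**, and rule out constant factors under an average-case hypothesis.

For finite $p>0$, the source paper shows that the star of a maximum-degree node has additive error at most $(\ln n)/p$. Its Appendix J proposes $p\Delta$ as a scale for comparing graphs. We use both ideas.

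**Dense subgraphs and generalized means.** Veldt et al. (2021) study power means of degrees in unsigned graphs, and Chandrasekaran et al. (2024) prove hardness results for them. There, constant-factor approximations exist for every exponent, so nothing like our hard window occurs. Our peeling bound is the classical argument for densest subgraphs (Charikar, 2000).

**Tools.** We enforce equalities along expanders, following Papadimitriou & Yannakakis (1991). We represent local satisfying assignments by nodes, as in Feige et al. (1996). That unions of edge-disjoint cliques have a bounded extreme eigenvalue is familiar from the theory of line graphs (Cameron et al., 1976).

## 3 PRELIMINARIES

**Signed graphs and net degree balance.** Let $G$ be a simple signed graph with at least one edge and signed adjacency matrix $\mathbf A\in\{0,\pm1\}^{n\times n}$. Throughout, $\Delta$ is its exact maximum unsigned degree. A *solution* is a nonzero $\mathbf x\in\{0,\pm1\}^n$. Its support $S$ is the set of selected nodes, and its signs give the two communities. The net degree balance of $u$ is $d_{\mathbf x}(u)=x_u(\mathbf A\mathbf x)_u$. An edge $uv$ is *consistent* if $x_uA_{uv}x_v=1$.

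**Exponential means.** The *$p$-polarity* of $\mathbf x$ is

$$E_p(\mathbf x)=\frac1p\ln\Big(\frac1{|S|}\sum_{u\in S}e^{p\,d_{\mathbf x}(u)}\Big).$$

Its limits $E_0$ and $E_{-\infty}$ are the average and the minimum balance. Write $\mathrm{OPT}_p=\max_{\mathbf x}E_p(\mathbf x)$. We use four elementary facts.

- **(P1)** $E_p(\mathbf x)$ is nondecreasing in $p$. A single consistent edge has value 1, and $\mathrm{OPT}_p\le\Delta$.
- **(P2)** The optimum of a disjoint union is the largest optimum of its parts.
- **(P3)** If $p>0$ and $d_{\mathbf x}(u)\le d'(u)+a$ for all $u\in S$, then
$$E_p(\mathbf x)\le a+\frac1{p|S|}\sum_{u\in S}\big(e^{p\,d'(u)}-1\big).$$
- **(P4)** Let $F(h,y)=\cosh h-1-y\sinh h$, which is affine in $y$. For $\sigma\in\{0,\pm1\}$ we have $e^{-\sigma h}-1\le F(h,\sigma)$, with equality if $\sigma\ne0$.

Norms are Euclidean.

## 4 PROBLEM DEFINITION AND COMPLEXITY RESULTS

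**Problem 1** (P-MEAN-2PC). *Given a signed graph and a value $p$, rational or $\pm\infty$, find a solution maximizing $E_p$.*

A solution is *$\rho$-approximate* if its value is at least $\mathrm{OPT}_p/\rho$. By (P1), a single edge is $\Delta$-approximate.

**Theorem 1.** *For every signed graph and every $p\in[-\infty,2/\Delta]$,*
$$\tfrac12\,\mathrm{OPT}_0\le\mathrm{OPT}_p\le6\,\mathrm{OPT}_0.$$

The upper bound is the substantial part. A solution may mix balances of order $+\Delta$ and $-\Delta$, so a Taylor expansion in $p$ leaves an error of order $\Delta$. We instead prove a matrix inequality that bounds the whole exponential sum by one quadratic form (Lemma 2).

**Example 1.** In the all-negative clique on $\Delta+1$ nodes, $\mathbf x^\top\mathbf A\mathbf x=|S|-(\sum_ux_u)^2$, so $\mathrm{OPT}_0=1$. If $p\Delta\ge2+\varepsilon$, Lemma 1 below, applied to the all-ones solution, gives $\mathrm{OPT}_p=\Omega(1/p)$. Hence Theorem 1 fails, with any constant in place of 6, if $2/\Delta$ is replaced by $(2+\varepsilon)/\Delta$. □

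At the same threshold, the problem becomes essentially inapproximable.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,C,\Delta_0>0$ with the following property. For every $\Delta\ge\Delta_0$ and every $p$ with*
$$2+\varepsilon\le p\Delta\le\alpha^*-\varepsilon,$$
*it is **NP**-hard to distinguish $\mathrm{OPT}_p\ge c/p$ from $\mathrm{OPT}_p\le C$ on signed graphs of maximum degree $\Delta$.*

In this range $1/p\ge\Delta/\ln\Delta$. So, unless **P** = **NP**, no polynomial-time algorithm improves on the ratio of a single edge by more than $O(\log\Delta)$. This includes the source paper's GenPeel-$p$-2PC. For fixed $p\Delta>2$, the optimal ratio is $\Theta(\Delta)$.

The reduction builds graphs whose largest eigenvalue is $O(1)$, so that a large value can come only from the convexity of the exponential. We tune a small gadget until the quadratic terms of the objective almost cancel. A cubic term then rewards solutions in which the gadget's variable is saturated. Weak couplings between gadgets make the total reward positive exactly when a formula is satisfiable.

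**Theorem 3.** *Fix $\gamma>0$ and assume **P** ≠ **NP**. With $p$ part of the input, no polynomial-time algorithm has ratio*

*(a) $n^{1/2-\gamma}$ on instances with $p\Delta=\alpha$, for any fixed rational $\alpha>2$;*

*(b) $n^{1-\gamma}$ on instances with $\alpha^*-2\varepsilon\le p\Delta\le\alpha^*-\varepsilon$, for any fixed $\varepsilon\in(0,1)$.*

The next section shows that each of these bounds is beaten on the other side of the corresponding threshold.

## 5 ALGORITHMS

**Below the first threshold.** We keep the removal rule of the source paper's Core-2PC-Peel and change its seed.

> **Algorithm 1** Seeded-Peel
> 1. Start from a $\rho$-approximate solution of 2PC.
> 2. Repeatedly remove a node of minimum current balance.
> 3. Return the solution in this sequence with the largest minimum balance.

**Theorem 4.** *The output of Seeded-Peel is $2\rho$-approximate for all $p\in[-\infty,0]$ and $12\rho$-approximate for all $p\in[-\infty,2/\Delta]$. Conversely, a $\rho$-approximate solution for any $p\le2/\Delta$ can be turned in polynomial time into a $12\rho$-approximate solution of 2PC.*

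With the seed of Bhaskara et al. (2012), the ratio is $\tilde O(n^{1/3})$. No assumption about the optimal solution is needed.

**Above the second threshold.** The star of a maximum-degree node can fail when its leaves have very negative balance among themselves. Such a set of leaves, however, contains a good solution of its own.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $p>0$ and $pE_0(\mathbf x)\le-(2+\varepsilon)$, then flipping some signs of $\mathbf x$ gives a solution with $E_p\ge c/p$. If $p\Delta=O(\log n)$, it can be found in deterministic polynomial time.*

> **Algorithm 2** Star-or-Flip
> 1. If $\Delta<5/\varepsilon$, return a consistent edge.
> 2. Take a node $v$ of degree $\Delta$. Let $\mathbf x^\star$ select $v$ and its neighbors so that all edges at $v$ are consistent. Let $\mathbf x^\circ$ be $\mathbf x^\star$ with $v$ removed.
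> 3. If $p\Delta<2\ln(\Delta+1)$ and $pE_0(\mathbf x^\circ)\le-(2+\varepsilon)$, return the result of Lemma 1 for $\mathbf x^\circ$. Otherwise return $\mathbf x^\star$.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. If $\Delta\ge2$ and $p\Delta\ge\alpha^*+\varepsilon$, Star-or-Flip is a polynomial-time $O(\log\Delta)$-approximation.*

This explains the value of $\alpha^*$. Unless Lemma 1 applies, the leaves lower $\sum_u(e^{p\,d(u)}-1)$ by at most about $(1-e^{-2})\Delta$, while the center raises it by about $e^{p\Delta}$.

## 6 COMPARISON WITH REPORTED EXPERIMENTS

We ran no new experiments. Table 1 of the source paper reports 22 runs with finite $p>0$, on 11 networks at $p=0.001$ and $p=0.01$. Its $p=+\infty$ row gives $\Delta$, so the runs can be grouped by regime.

| Regime | Runs | Minimum balance in the returned solution |
|---|---|---|
| $p\Delta\le2$ | 10 | from 4 to 36 |
| $2<p\Delta<\alpha^*$ | 3 | from 41 to 83 |
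| $p\Delta>\alpha^*$ | 9 | from −362 to −1 |

The reported switch to hub-driven solutions with negative minimum balance occurs in exactly the runs with $p\Delta>\alpha^*$. This is an observation about heuristic outputs and does not follow from our worst-case theorems.

## 7 CONCLUSION

The product $p\Delta$ governs the approximability of P-MEAN-2PC. Up to 2, the problem is 2PC within constant factors. Between 2 and $\alpha^*$, at any fixed distance from both, it admits essentially no nontrivial approximation in terms of $\Delta$ unless **P** = **NP**. At any fixed distance above $\alpha^*$, one neighborhood suffices for a logarithmic ratio.

We do not determine the optimal ratio for 2PC itself, nor whether the logarithm in Theorem 5 is necessary. For fixed $p\Delta>2$, the best exponent of $n$ also remains open.

## A PROOFS OF THEOREMS 1 AND 4

**Lemma 2.** *Let $\mathbf W$ be a real symmetric matrix with $\sum_v|W_{uv}|\le1$ for all $u$. Put $z_u=\sum_vW_{uv}$ and $g_u=(1+e^{2z_u})/2$. Then*
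$$\mathbf g^\top\mathbf W\mathbf g\ge\frac12\sum_u\big(e^{2z_u}-1\big).$$

*Proof.* Let $b_u=g_u-1=(e^{2z_u}-1)/2$ and $\mu_u=(b_u^2+b_u-z_u)/2$. Since $b_u\ge z_u$, we have $\mu_u\ge0$. For all $u,v$,
$$\mu_u+\mu_v-\tfrac12(g_u-g_v)^2=\tfrac14\big(e^{2(z_u+z_v)}-1-2(z_u+z_v)\big)\ge0.$$
The positive entries of row $u$ sum to at most $(1+z_u)/2$. Therefore
$$\mathbf g^\top\mathbf W\mathbf g=\sum_uz_ug_u^2-\frac12\sum_{u,v}W_{uv}(g_u-g_v)^2\ge\sum_u\big(z_ug_u^2-(1+z_u)\mu_u\big).$$
Expanding gives $z_ug_u^2-(1+z_u)\mu_u=b_u+R(z_u)/8$, where
$$R(z)=4z^2+7z+5-(1-z)(e^{4z}+4e^{2z}).$$

It remains to show that $R\ge0$. We have $R(0)=R'(0)=R''(0)=0$ and
$$R'''(z)=16e^{2z}\big(1+2z-(1-4z)e^{2z}\big).$$
For $z\ge0$, $(1-4z)e^{2z}\le e^{-2z}\le1$, so $R'''(z)\ge0$. For $z\le0$, $(1-4z)e^{2z}\ge e^{2z}\ge1+2z$, so $R'''(z)\le0$. Taylor's theorem gives $R\ge0$. □

**Proof of Theorems 1 and 4.** *Peeling.* Let $E_0(\mathbf x)>0$. Removing a node lowers $\mathbf x^\top\mathbf A\mathbf x$ by twice its current balance. Over $|S|$ removals, this quantity falls from $|S|E_0(\mathbf x)$ to 0. Hence some node has balance at least $E_0(\mathbf x)/2$ when it is removed, and at that moment its balance is the minimum. So peeling finds $\mathbf x'$ with
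$$E_{-\infty}(\mathbf x')\ge E_0(\mathbf x)/2. \tag{1}$$

*Subsampling.* Let $E=E_{2/\Delta}(\mathbf x)>0$. Apply Lemma 2 to $W_{uv}=x_uA_{uv}x_v/\Delta$ for $u,v\in S$, so that $z_u=d_{\mathbf x}(u)/\Delta$. With $f=e^{2E/\Delta}$, we get
$$\mathbf g^\top\mathbf W\mathbf g\ge|S|(f-1)/2,\qquad\sum_ug_u=|S|(f+1)/2.$$
Let $\bar g=(1+e^2)/2$. Obtain $\mathbf x''$ by keeping each $u\in S$ independently with probability $g_u/\bar g$, as in the rounding of Bhaskara et al. (2012). Since $\mathbf A$ has zero diagonal and $E\le\Delta$,
$$\frac{\mathbb E[\mathbf x''^\top\mathbf A\mathbf x'']}{\mathbb E\|\mathbf x''\|^2}\ge\frac\Delta{\bar g}\cdot\frac{f-1}{f+1}=\frac\Delta{\bar g}\tanh\frac E\Delta\ge\frac{\tanh1}{\bar g}E>\frac E{5.6}.$$
Apply the method of conditional expectations to $\mathbf x''^\top\mathbf A\mathbf x''-(E/6)\|\mathbf x''\|^2$. The slack in the constant absorbs numerical rounding. We obtain a nonzero $\mathbf x''$ with
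$$E_0(\mathbf x'')\ge E_{2/\Delta}(\mathbf x)/6. \tag{2}$$

By (1) and (2), $\mathrm{OPT}_{-\infty}\ge\mathrm{OPT}_0/2$ and $\mathrm{OPT}_{2/\Delta}\le6\,\mathrm{OPT}_0$. Together with (P1), this proves Theorem 1.

By (1), the output of Seeded-Peel has $E_p\ge\mathrm{OPT}_0/(2\rho)$ for every $p$, which gives both ratios in Theorem 4. Conversely, a $\rho$-approximate solution for some $p\le2/\Delta$ has $E_{2/\Delta}\ge\mathrm{OPT}_0/(2\rho)$, and (2) applies. □

## B PROOFS OF LEMMA 1 AND THEOREM 5

**Proof of Lemma 1.** We have $F\big(w,\frac w{2+\varepsilon}\big)=\big(\frac12-\frac1{2+\varepsilon}\big)w^2+O(w^4)$. Fix $w\in(0,1)$, depending only on $\varepsilon$, for which this value $c'$ is positive. Let $b=-pE_0(\mathbf x)\ge2+\varepsilon$ and $y=w/b$.

Multiply each $x_u$ by an independent random sign $\sigma_u$ of mean $y$, obtaining $\mathbf x'$. Choose $u\in S$ uniformly. Conditional on the value of $\sigma_u$, the mean of $p\,d_{\mathbf x'}(u)$ is $-\sigma_uw$. By Jensen's inequality and (P4),
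$$\mathbb E\,e^{pE_p(\mathbf x')}=\mathbb E\,e^{p\,d_{\mathbf x'}(u)}\ge1+F(w,y)\ge1+c'.$$
So some outcome has $E_p(\mathbf x')\ge\ln(1+c')/p$.

Once $u$ and $\sigma_u$ are fixed, $e^{p\,d_{\mathbf x'}(u)}$ is a product of independent factors. If $p\Delta=O(\log n)$, all conditional expectations can therefore be computed to inverse-polynomial accuracy in polynomial time. Fixing the signs one by one gives the claim with $c=\ln(1+c'/2)$. □

**Proof of Theorem 5.** If $\Delta<5/\varepsilon$, a single edge has constant ratio. If $p\Delta\ge2\ln(\Delta+1)$, the center's term alone gives $E_p(\mathbf x^\star)\ge\Delta-\ln(\Delta+1)/p\ge\Delta/2$.

Otherwise $p>0$ and $1/p>\Delta/(2\ln(\Delta+1))$, so it suffices to obtain value $\Omega(1/p)$. Lemma 1 does this if $pE_0(\mathbf x^\circ)\le-(2+\varepsilon)$. In the remaining case, Jensen's inequality over the leaves and then convexity give
$$e^{pE_p(\mathbf x^\star)}\ge\frac{e^{p\Delta}+\Delta e^{-2-\varepsilon}}{\Delta+1}\ge\frac{\Delta}{\Delta+1}\big((1-e^{-2})e^{\varepsilon}+e^{-2}e^{-\varepsilon}\big)\ge e^{(1-2e^{-2})\varepsilon-1/\Delta}\ge e^{\varepsilon/2}.\qquad\square$$

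## C PROOF OF THEOREM 2

We first prove hardness with maximum degree at most $(2+\varepsilon)/p$. The reduction passes from a formula to a quartic polynomial, then to a weighted template, and then to a signed graph. Finally, we raise the maximum degree to $\Delta$ by adding a component with bounded optimum.

### C.1 A quartic problem

**Lemma 3.** *There are an absolute rational constant $\delta\in(0,\frac12)$ and a polynomial-time reduction from SAT with the following properties. It outputs a $\{0,\pm1\}$-matrix $\mathbf C$ with $N$ columns and $O(1)$ nonzero entries in each row and column. Put*
$$\mathbf Q=(1-\delta)\mathbf I+\mathbf C^\top\mathbf C,\qquad\Gamma(\xi)=\sum_i\xi_i^4-\xi^\top\mathbf Q\xi.$$
*In the YES case, $\Gamma(\xi)\ge\delta N/12$ for some $\xi\in\{0,\pm1\}^N$. In the NO case, $\Gamma(\xi)\le-\delta\|\xi\|^2$ for all $\xi\in[-1,1]^N$.*

*Proof.* We use the following form of the PCP theorem (Feige, 1998). It is **NP**-hard to distinguish satisfiable 3CNF formulas from those in which every assignment falsifies a fixed positive fraction of the clauses. This holds even if every clause has three distinct variables and every variable occurs in exactly five clauses.

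Take such a formula with $m$ clauses. Introduce one unknown per variable, and read each literal $\ell$ as that unknown or its negative. For each clause $c$ with literals $\ell_1,\ell_2,\ell_3$, introduce unknowns $o_c,a_{c,0},\dots,a_{c,3}$ and the equations
$$\ell_1+\ell_2+\ell_3-o_c=2a_{c,0},\qquad\ell_k+o_c=2a_{c,k}\quad(k=1,2,3).$$
Replace each term $2a$ by $a+a'$, with a new unknown $a'$ and the equation $a=a'$. Finally, impose $o_c=o_{c'}$ along the edges of a bounded-degree expander on the clauses. Write the system as $\mathbf C\xi=0$. Each clause involves 12 unknowns, so $N\le12m$. Note that
$$\Gamma(\xi)=\delta\|\xi\|^2-\sum_i\xi_i^2(1-\xi_i^2)-\|\mathbf C\xi\|^2. \tag{3}$$

A satisfying $\pm1$ assignment extends to a $\{0,\pm1\}$ solution of the system with all $o_c=1$. This proves the YES case.

In the NO case, let $\sigma\in\{0,\pm1\}^N$ violate $V$ equations. Let $o$ be a most frequent value among the $o_c$. By expansion, all but $O(V)$ clauses have $o_c=o$ and satisfy all their own equations. Call these clauses *good*.

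- If $o=0$, parity forces all 12 unknowns of a good clause to vanish. Hence $\|\sigma\|^2=O(V)$.
- Otherwise we may negate $\sigma$ and assume $o=1$. The literals of a good clause are then $\pm1$ and not all $-1$. So one assignment satisfies all good clauses. Hence $m=O(V)$, and again $\|\sigma\|^2=O(V)$.

Since $V\le\|\mathbf C\sigma\|^2$, we have $\|\sigma\|^2=O(\|\mathbf C\sigma\|^2)$.

Now round any $\xi\in[-1,1]^N$ to a nearest $\sigma\in\{0,\pm1\}^N$. Then $\xi_i^2(1-\xi_i^2)\ge\frac34(\xi_i-\sigma_i)^2$. As $\mathbf C$ has bounded operator norm,
$$\|\xi\|^2=O\big(\|\mathbf C\xi\|^2+\|\xi-\sigma\|^2\big)=O\Big(\|\mathbf C\xi\|^2+\sum_i\xi_i^2(1-\xi_i^2)\Big).$$
For small enough $\delta$, (3) gives the NO case. □

### C.2 Templates

A *template* consists of *types* $i$ with masses $m_i>0$, *classes* $j$ with weights $w_j>0$, and coefficients $B_{ij}\in\{0,\pm1\}$. Type $i$ *belongs to* class $j$ if $B_{ij}\ne0$. For a vector $\mathbf y$ with entries $y_i\in[-1,1]$, define
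$$r_j=\sum_im_iB_{ij}y_i,\qquad h_i=\sum_jw_jB_{ij}r_j,\qquad\Phi(\mathbf y)=\sum_im_iF(h_i,y_i).$$
The *load* of type $i$ is $\sum_jw_j|B_{ij}|\sum_{i'}m_{i'}|B_{i'j}|$. It will correspond to $p$ times a degree.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are $c_1>0$ and a polynomial-time reduction from SAT to templates with $3N$ types such that:*

1. *All loads are at most $2+\varepsilon$, and $B$ has $O(1)$ nonzero entries in each row and column.*
2. *Masses and weights come from a finite set of rationals depending only on $\varepsilon$.*
3. *In the YES case, $\Phi(\mathbf y)\ge c_1N$ for some $\mathbf y$. In the NO case, $\Phi(\mathbf y)\le-c_1\|\mathbf y\|^2$ for all $\mathbf y$.*

*Proof.* **Construction.** Let $\eta\le\varepsilon/2$ be a small positive rational, and put
$$\theta=\frac{1-\eta^3}{1+\eta/2},\qquad\kappa=\frac{729}{2048}.$$
In this proof, $O(\cdot)$ hides absolute constants only.

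For each unknown $i$ of Lemma 3, create a *cell* of three types $i0,i1,i2$, with masses $1,\eta,\eta$. Create the following classes:

- $\{i0,i1\}$ and $\{i0,i2\}$, with coefficients $+1$ and weight $\theta$;
- $\{i1\}$, with coefficient $+1$ and weight $(1-\delta)\kappa\eta^2$;
- for each row of $\mathbf C$, a class of weight $\kappa\eta^2$ whose coefficients on the types $i1$ are the entries of that row.

Type $i0$ has load $2\theta(1+\eta)\le2+\varepsilon$. The other loads are $1+O(\eta)$.

**One cell.** Drop the index $i$. Let $r_1=y_0+\eta y_1$ and $r_2=y_0+\eta y_2$, and change variables to
$$\xi=y_1,\qquad u=\theta(r_1+r_2),\qquad v=\theta(r_1-r_2).$$
Then $|u|\le4$ and $|v|\le2\eta$. The inverse map is given by
$$y_0=\frac{u+v}{2\theta}-\eta\xi,\qquad\eta y_2=\eta\xi-\frac v\theta. \tag{4}$$
Moreover, $h_0=u$, $h_1=\frac{u+v}2+g$ and $h_2=\frac{u-v}2$, where $g_i=\kappa\eta^3(\mathbf Q\xi)_i$.

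First set $g=0$. Write $F(h,y)=\frac{h^2}2-yh+\chi(h)-y\,s(h)$, where $\chi(h)=\cosh h-1-\frac{h^2}2$ and $s(h)=\sinh h-h$. The quadratic terms of the cell sum to
$$\frac{u^2}2+\frac{\eta(u^2+v^2)}4-\frac{u^2+v^2}{2\theta}=-\frac{v^2}2-\frac{\eta^3(u^2+v^2)}{2\theta}.$$
By (4), the remaining terms sum to
$$\chi(u)-\Big(\frac{u+v}{2\theta}-\eta\xi\Big)s(u)+\eta\sum_\pm\Big[\chi\Big(\frac{u\pm v}2\Big)-\xi\,s\Big(\frac{u\pm v}2\Big)\Big]+\frac v\theta\,s\Big(\frac{u-v}2\Big).$$
We simplify this with the following estimates:

- $\theta=1-O(\eta)$ and $|v|\le2\eta$;
- $\sum_\pm s(\frac{u\pm v}2)=2s(\frac u2)+O(v^2)$;
- $s(u)-2s(\frac u2)=\frac{u^3}8+O(u^4)$;
- $|v||u|^3=O(\sqrt\eta)(u^4+v^2)$, as seen by treating $|u|\le\sqrt\eta$ and $|u|>\sqrt\eta$ separately.

The remaining terms therefore equal $-T(u)+\eta\xi u^3/8+O(\sqrt\eta)(u^4+v^2)$, where
$$T(u)=\frac{u\,s(u)}2-\chi(u)=\sum_{k\ge2}\frac{(k-1)u^{2k}}{(2k)!}.$$
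In particular, $u^4/24\le T(u)\le u^4/24+O(u^6)$.

**Coupling.** On bounded ranges, $\partial_hF(h,\xi)=-\xi+O(|h|)$. Restoring $g$ thus adds $-\eta\xi g+O\big(\eta|g|(|u|+|v|+|g|)\big)$ to each cell. The main terms sum to $-\kappa\eta^4\xi^\top\mathbf Q\xi$. Since $\|\mathbf Q\|=O(1)$, the errors sum to $O\big(\eta^{9/2}\|\xi\|^2+\eta^{7/2}(\|u\|^2+\|v\|^2)\big)$. Altogether,
$$\begin{aligned}\Phi={}&\sum_i\Big(\frac{\eta\xi_iu_i^3}8-T(u_i)-\frac{\eta^3u_i^2}2-\frac{v_i^2}2\Big)-\kappa\eta^4\xi^\top\mathbf Q\xi\\&+O(\sqrt\eta)\sum_i\big(u_i^4+\eta^3u_i^2+v_i^2+\eta^4\xi_i^2\big).\end{aligned} \tag{5}$$
The function $u\mapsto\eta\xi u^3/8-u^4/24$ has maximum $\kappa\eta^4\xi^4$, attained at $u=9\eta\xi/4$.

**YES case.** Take $\xi$ from Lemma 3, $v=0$ and $u=9\eta\xi/4$. By (4), all entries of $\mathbf y$ lie in $[-1,1]$. By (5),
$$\Phi\ge\kappa\eta^4\Gamma(\xi)-O(\eta^{9/2})N,$$
which is at least $c_1N$ for small $\eta$.

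**NO case.** Absorb the error $O(\sqrt\eta)u_i^4$ into $-u_i^4/24$. This multiplies the maximum above by $1+O(\sqrt\eta)$. For small $\eta$, (5) and Lemma 3 give
$$\Phi\le\kappa\eta^4\Gamma(\xi)+O(\eta^{9/2})\|\xi\|^2-\frac{\eta^3\|u\|^2+\|v\|^2}4\le-\frac{\kappa\delta\eta^4}2\|\xi\|^2-\frac{\eta^3\|u\|^2+\|v\|^2}4.$$
By (4), this is at most $-c_1\|\mathbf y\|^2$ for some $c_1>0$ depending only on $\eta$. □

### C.3 From templates to signed graphs

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there are $c,C,p_0>0$ with the following property. Given a template from Lemma 4 and $0<p\le p_0$, one can construct in time $\mathrm{poly}(N,1/p)$ a signed graph with $O(N/p^2)$ nodes and maximum degree at most $(2+\varepsilon)/p$. It has $\mathrm{OPT}_p\ge c/p$ in the YES case and $\mathrm{OPT}_p\le C$ in the NO case.*

*Proof.* We choose a large integer $t$ for which all $tw_j$ are integers, and then choose $p_0$ small in terms of $t$. Here $O(\cdot)$ hides constants that depend on $\varepsilon$ but not on $t$ or $p$.

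**Construction.** Let $L$ be the largest integer such that all $Lm_i$ are integers and $\lambda:=ptL\le1$. Then $\lambda=1-O(pt)$ and $L\ge t$.

Choose a prime $q$ and sets $X_i,\Sigma_j\subseteq\mathbb F_q$ with $|X_i|=Lm_i$ and $|\Sigma_j|=tw_j$. We require that distinct types in a common class have disjoint sets $X_i$, and that distinct classes with a common type have disjoint sets $\Sigma_j$. Both conflict graphs have bounded degree, so greedy coloring achieves this with $q=O(L)$.

The nodes are the triples $(i,a,b)$ with $a\in X_i$ and $b\in\mathbb F_q$. The *blocks* are the triples $(j,s,z)$ with $s\in\Sigma_j$ and $z\in\mathbb F_q$. Let $\mathbf M$ be the node-by-block matrix with entry $B_{ij}$ if $b=sa+z$, and 0 otherwise.

Two distinct nodes lie in at most one common block. Indeed, if they share a block, they are distinct points of $\mathbb F_q^2$, so they determine the line $(s,z)$. The slope $s$ then determines $j$ among the classes of either node.

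Let $\mathbf D$ be the diagonal part of $\mathbf M\mathbf M^\top$, whose entries are $O(t)$. It follows that
$$\mathbf A=\mathbf D-\mathbf M\mathbf M^\top$$
is a signed adjacency matrix. Each absolute row sum of $\mathbf M\mathbf M^\top$, and hence each degree, is at most $tL$ times a load. This is at most $(2+\varepsilon)/p$. There are $qL\sum_im_i=O(N/p^2)$ nodes.

**YES case.** Take $\mathbf y$ from Lemma 4. Give every node of type $i$ an independent random sign of mean $y_i$. For such a node $u$, the quantity $p(\mathbf A\mathbf x)_u$ is independent of $x_u$ and has mean $pD_{uu}y_i-\lambda h_i=-h_i+O(pt)$. By Jensen's inequality and (P4),
$$\mathbb E\,e^{p\,d_{\mathbf x}(u)}\ge1+F(h_i,y_i)-O(pt).$$
Averaging over the nodes gives $\mathbb E\,e^{pE_p(\mathbf x)}\ge1+\Phi(\mathbf y)/\sum_im_i-O(pt)$. For small $p$, this exceeds 1 by a positive constant. Hence $\mathrm{OPT}_p\ge c/p$.

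**NO case.** Let $\mathbf x$ be any solution, and let $y_i$ be its mean over the nodes of type $i$. For fixed $(j,s)$, the $q$ blocks partition the nodes whose types belong to $j$. We can therefore write
$$(\mathbf M^\top\mathbf x)(j,s,z)=Lr_j+\psi(j,s,z),\qquad\text{where}\quad\sum_z\psi(j,s,z)=0.$$
Put $\zeta=p\mathbf M\psi$. At a node $u$ of type $i$,
$$p(\mathbf M\mathbf M^\top\mathbf x)_u=\lambda h_i+\zeta_u.$$
The load bound gives $|h_i|\le3$ and $|\zeta_u|\le6$. Also $\langle\mathbf x,\zeta\rangle=p\langle\mathbf M^\top\mathbf x,\psi\rangle=p\|\psi\|^2\ge0$.

Fix $j$. The functions $(a,b)\mapsto\psi(j,s,b-sa)$, for $s\in\Sigma_j$, are pairwise orthogonal on $\mathbb F_q^2$. This is because they have mean zero and $(a,b)\mapsto(b-sa,b-s'a)$ is a bijection for $s\ne s'$. So their sum has squared norm $q\sum_{s,z}\psi(j,s,z)^2$. The types of a class occupy disjoint parts of the plane, and each type belongs to $O(1)$ classes. Hence $\|\mathbf M\psi\|^2=O(q)\|\psi\|^2$, and
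$$\|\zeta\|^2\le O(pq)\,\langle\mathbf x,\zeta\rangle=O(1/t)\,\langle\mathbf x,\zeta\rangle. \tag{6}$$

Let $d'(u)=-x_u(\mathbf M\mathbf M^\top\mathbf x)_u$, so that $d_{\mathbf x}(u)\le d'(u)+O(t)$. Taylor expansion and (P4) give
$$\begin{aligned}e^{p\,d'(u)}-1&=e^{-x_u\lambda h_i}-1-x_u\zeta_u+O(|h_i\zeta_u|+\zeta_u^2)\\&\le F(\lambda h_i,x_u)-x_u\zeta_u+O\big(t^{-1/2}h_i^2+t^{1/2}\zeta_u^2\big).\end{aligned}$$
We have $\|\mathbf h\|=O(\|\mathbf y\|)$ and $F(\lambda h,y)=F(h,y)+O(pt)(h^2+y^2)$. Summing over all nodes and using (6),
$$\sum_u\big(e^{p\,d'(u)}-1\big)\le qL\Big(\Phi(\mathbf y)+O(t^{-1/2}+pt)\|\mathbf y\|^2\Big)-\big(1-O(t^{-1/2})\big)\langle\mathbf x,\zeta\rangle.$$
Since $\Phi(\mathbf y)\le-c_1\|\mathbf y\|^2$, the right side is nonpositive for large $t$ and small $p$. Neutral nodes contribute zero to the left side. By (P3), $E_p(\mathbf x)=O(t)$. □

### C.4 Raising the maximum degree

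Consider an all-negative clique on $k$ nodes on which $\mathbf x$ has mean $y$, and let $\beta=pk$. Its edges contribute $1-kx_uy$ to the balance of a selected node $u$. With $d'(u)=-kx_uy$, (P4) gives
$$\sum_{u\text{ in the clique}}\big(e^{p\,d'(u)}-1\big)\le-k(1-e^{-\beta})P_\beta(y),\qquad P_\beta(y):=\frac{-F(\beta y,y)}{1-e^{-\beta}}. \tag{7}$$

**Lemma 6.** *For every $\varepsilon\in(0,1)$ there is $\lambda_0>0$ such that, for $\beta\in[\frac12,2-\varepsilon]$, $|y|\le1$ and $\lambda\ge\lambda_0$,*
$$P_\beta(y)\ge\varepsilon y^2/4\qquad\text{and}\qquad e^{-\lambda(1-|y|)}\le P_\beta(y)+e^{-\lambda/2}.$$

*Proof.* The series $-F(\beta y,y)=\sum_{j\ge1}\beta^{2j-1}(2j-\beta)y^{2j}/(2j)!$ has positive coefficients. Its first term gives the first bound.

The second bound is immediate for $|y|\le\frac12$. On the compact set $\beta\in[\frac12,2-\varepsilon]$, $y\in[\frac12,1]$, the derivative of $\ln P_\beta(y)$ in $y$ is bounded by some $\lambda_0$. Since $P_\beta$ is even and $P_\beta(1)=1$, we get $P_\beta(y)\ge e^{-\lambda_0(1-|y|)}$ for $|y|\ge\frac12$. □

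**Lemma 7.** *For every $\varepsilon\in(0,1)$ there are $C,\Delta_0$ with the following property. If $\Delta\ge\Delta_0$ and $2\le p\Delta\le\alpha^*-\varepsilon$, one can construct a signed graph with $\Delta+1$ nodes, maximum degree $\Delta$ and $\mathrm{OPT}_p\le C$.*

*Proof.* Put
$$\alpha=p\Delta,\qquad k=\lfloor(2-\varepsilon)/p\rfloor,\qquad\beta=pk,\qquad t=\lfloor\Delta/k\rfloor,\qquad\lambda=pkt\in[\alpha-2,\alpha].$$
Note that $p\le(\ln\Delta)/\Delta$ is small, so $\beta\in[\frac12,2-\varepsilon]$. Join a hub to $\Delta$ leaves by positive edges, and place $t$ disjoint all-negative $k$-cliques on the leaves.

Given a solution, apply (P3) with $a=2$. Take $d'$ as in (7) on the cliques, $d'=0$ on the other leaves, and $d'=d$ at the hub, where $d\le|S|$ is the hub's balance. Let $\alpha_0$ be a large constant.

If $pd\le\alpha_0$, the hub's term is at most $e^{\alpha_0}p|S|$, and the cliques contribute nonpositively. So $E_p\le2+e^{\alpha_0}$.

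Suppose $pd>\alpha_0$, and hence $\alpha>\alpha_0$. Let $Y$ and $P$ be the averages of $|y|$ and $P_\beta(y)$ over the $t$ cliques. Then
$$pd\le\alpha-\lambda(1-Y)\le\lambda Y+2.$$
This gives $Y\ge1/\alpha$, so $P\ge\varepsilon/(4\alpha^2)$. By convexity and Lemma 6, the hub contributes at most
$$e^\alpha\big(P+e^{-\lambda/2}\big)\le e^{-\varepsilon}\Big(1+\frac{4\alpha^2e^{1-\alpha/2}}\varepsilon\Big)(1-e^{-2})\Delta P.$$
By (7) and the concavity of $1-e^{-\beta}$, the cliques subtract at least
$$kt(1-e^{-\beta})P\ge\Big(1-\frac2\alpha\Big)\frac{2-\varepsilon-p}2\,(1-e^{-2})\Delta P.$$
Since $e^{-\varepsilon}<1-\varepsilon/2$, the total is nonpositive once $\alpha_0$ and $\Delta_0$ are large. Hence $E_p\le2$. □

**Proof of Theorem 2.** For large $\Delta$ we have $p\le p_0$. The graph of Lemma 5 has maximum degree at most $(2+\varepsilon)/p\le\Delta$. Its disjoint union with the graph of Lemma 7 has maximum degree exactly $\Delta$, and (P2) preserves the gap. □

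## D PROOF OF THEOREM 3

We may assume $\gamma<1$.

**Part (a).** The preceding reduction runs in time polynomial in $N$ and $\Delta$. Take $\varepsilon=\min\{\alpha-2,\frac12\}$, $\Delta=N^{\lceil1/\gamma\rceil}$ and $p=\alpha/\Delta$. Then $n=O(N\Delta^2)$ and the gap is $\Omega(\Delta)$, which exceeds $n^{1/2-\gamma}$ for large $N$.

**Part (b).** Not-All-Equal 3-SAT is **NP**-complete even when there are no negations, each clause has three distinct variables, and each variable occurs in exactly four clauses (Darmann & Döcker, 2020). Connected components can be decided separately. So consider a connected instance with $N$ variables and $4N/3$ clauses, where $N$ is large.

**Construction.** Let $k=N^{\lceil20/\gamma\rceil}$, $t=\lfloor\frac12\ln k\rfloor$ and $K=kt$. Represent each variable by $K$ nodes forming $t$ disjoint all-negative $k$-cliques.

For each clause, create three hubs, one for each of its variables. The hub is joined negatively to all nodes of that variable and positively to all nodes of the other two. Each clique node is adjacent to 12 hubs, and the maximum degree is $3K$.

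Put $p=\beta/k$ and $\lambda=pK=t\beta$. Choose a rational $\beta\in[\frac12,1]$ such that
$$\tfrac43e^{3\lambda}=(1+\tau)K(1-e^{-\beta})\qquad\text{for some }\tau\in\Big[\frac1{16N},\frac1{8N}\Big]. \tag{8}$$
The left side is $O(k^{3/4})$ at $\beta=\frac12$ and $\Omega(k^{3/2})$ at $\beta=1$. So such a $\beta$ exists, and bisection finds one in polynomial time. Note that $e^{3\lambda}=\Theta(K)$.

**YES case.** Sign all clique nodes according to a satisfying assignment. Each clause has a hub that can be signed so that all its edges are consistent. Select that hub only. Clique nodes have balance at least $-k$, so by (8),
$$\sum_{u\in S}\big(e^{p\,d_{\mathbf x}(u)}-1\big)\ge\frac{4N}3(e^{3\lambda}-1)-NK(1-e^{-\beta})\ge\frac K{50}.$$
Since $|S|\le2NK$ and $1/p\ge k$, we get $E_p(\mathbf x)\ge k/(200N)$.

**NO case.** Given a solution, apply (P3) with $a=13$. Take $d'$ as in (7) on the cliques and $d'=d_{\mathbf x}$ on the $4N$ hubs. If every hub has $pd'\le1$, each contributes at most $2p|S|$, and $E_p\le13+8N$.

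Otherwise, let $y_i$ be the mean of $\mathbf x$ over the nodes of variable $i$. Some $|y_i|$ is at least $1/(3\lambda)$. Let $P_i$ be the average of $P_\beta$ over the clique means of variable $i$. Put $P=\sum_iP_i$ and $\omega_i=e^{-\lambda(1-|y_i|)}$. By convexity and Lemma 6,
$$P=\Omega(\lambda^{-2}),\qquad\omega_i\le P_i+e^{-\lambda/2}.$$

Assign to variable $i$ the sign of $y_i$, arbitrarily if $y_i=0$. A selected hub of clause $c$ has $pd'=\lambda\sum_{i\in c}\sigma_iy_i$ for a nonconstant sign pattern $\sigma$. There are two cases.

- If $\sigma$ differs from the assignment, then $e^{pd'}\le e^{2\lambda}$.
- If $\sigma$ equals the assignment, then $e^{pd'}=e^{3\lambda}\prod_{i\in c}\omega_i\le e^{3\lambda}\min_{i\in c}\omega_i$. This happens for at most one hub of $c$, and only if $c$ is satisfied.

Every nonempty set $U$ of variables contains at most $(4|U|-1)/3$ satisfied clauses. For a proper subset this follows from connectivity, and for the full set from unsatisfiability. Integrating over the level sets of $\omega$ gives
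$$\sum_{c\text{ satisfied}}\ \min_{i\in c}\omega_i\le\frac43\Big(1-\frac1{4N}\Big)\sum_i\omega_i.$$
Combining this with (7) and (8),
$$\begin{aligned}\sum_{u\in S}\big(e^{p\,d'(u)}-1\big)&\le K(1-e^{-\beta})\Big(-\frac P{8N}+Ne^{-\lambda/2}\Big)+4Ne^{2\lambda}\\&\le-\Omega\Big(\frac K{N\ln^2K}\Big)+O(NK^{5/6}).\end{aligned}$$
This is negative because $K\ge N^{20}$. Hence $\mathrm{OPT}_p\le13+8N$ in the NO case.

**Placing the instance at the threshold.** Let $\varphi(\Delta)=p\Delta-\ln((1-e^{-2})\Delta)$. By (8), $e^{3\lambda}\le0.6K$, so $\varphi(3K)\le-1$. The function $\varphi$ tends to infinity and grows by at most $p$ per unit step. Hence some integer $\Delta\ge3K$ has $\varphi(\Delta)\in[-2\varepsilon,-\varepsilon]$, and necessarily $\Delta=O(k\ln k)$.

Add the graph of Lemma 7 for this $\Delta$. The resulting instance has $n=O(Nk\ln k)$ nodes and lies in the required range. By (P2), its gap is $\Omega(k/N^2)$, which exceeds $n^{1-\gamma}$ for large $N$. □
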